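\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Br}{\mathsf{B}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Few Shared Samples Break the Parallelism Barrier\\ in Decentralized Stochastic Convex Optimization}
\author{Claude}
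\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network with spectral gap $\rho$ can spread $N$ samples over about $\sqrt{\rho}N^{3/4}$ machines and still learn at the rate $\bigO(1/\sqrt N)$. For heterogeneous data this threshold is known to be optimal, provided that every sample stays on the machine that drew it. We show that for smooth convex losses the barrier disappears once a few samples may travel, and we determine how many are needed. Our method, \emph{Shared-sample Anytime SGD}, forwards $\tO(s)$ samples over the entire run and divides the network's contribution to the error by $s$. It uses one gradient and one message per machine per round, and it assumes nothing about heterogeneity. With a $\tO(N^{-1/2})$ fraction of the samples forwarded, and up to logarithms, every connected network supports $\sqrt N$ machines, the torus supports $N^{2/3}$, and the three-dimensional torus reaches the centralized limit $N^{3/4}$. So does every network with $\rho\ge N^{-1/4}$. A lower bound for zero-respecting algorithms shows that the whole trade-off between rounds and shared samples is optimal on rings and tori, up to logarithms.
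\end{abstract}

\section{Introduction}

Training on $M$ machines lets a learner process $N$ samples in $T=N/M$ rounds. The gain is real only while the error stays at the statistical level $\bigO(1/\sqrt N)$, and the largest $M$ for which it does is the \emph{parallelism bound} of the method. In smooth stochastic convex optimization (SCO) with a central server, this bound is $\sqrt N$ for minibatch SGD and $N^{3/4}$ for its accelerated version \citep{dekel,lan}.

In a decentralized system, machines talk only to their neighbors in a graph, and the known bounds shrink with the spectral gap $\rho$ of the network. \citet{eisen} asked whether this loss is inherent. Their algorithm, DAT-SGD, evaluates gradients at slowly moving averages and supports $\rho\sqrt N$ machines. \citet{kluger} raised the bound to $\sqrt\rho N^{3/4}$ and proved a matching lower bound. On a ring, this leaves $N^{3/8}$ machines against the server's $N^{3/4}$.

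That lower bound depends on a rule that is seldom stated: models and gradients may cross a link, but samples may not. Sometimes privacy imposes this rule. In a cluster, or when a small part of the data may be disclosed, it does not, and a sample is often no larger than the model. In logistic regression, a gradient at the origin already determines the loss of the sample that produced it. Shuffling the whole dataset is still out of the question, since a sparse network lacks the bandwidth. We therefore ask:
\begin{center}
\emph{How many samples must move before a sparse network learns as fast as a server?}
\end{center}

In this work, we answer this question with \emph{Shared-sample Anytime SGD (SAT-SGD)}. Let $\Delta$ be the diameter of the network, and treat the smoothness, noise and initial distance as constants. If at most $S$ samples may leave their machines, the optimal number of rounds for error $\epsilon$ on a torus of any fixed dimension at least two is
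\begin{equation}\label{eq:intro}
\widetilde\Theta\left(\frac1{M\epsilon^2}+\frac1{\sqrt\epsilon}+\Delta+\frac{\Delta}{\sqrt{(1+S)\epsilon}}\right).
\end{equation}
The first two terms are the cost of centralized learning, and the third is the time to cross the network once. At $S=0$ the last term is the known barrier $\Delta/\sqrt\epsilon$. It stops mattering at $S\approx\Delta^2$, a number that depends only logarithmically on the sample size and the dimension, and not at all on the heterogeneity. On an arbitrary graph the upper bound holds with one more term, $(\Delta^2/\epsilon)^{1/3}$, which is necessary on the ring. Table~\ref{tab:par} lists the resulting parallelism bounds.

\begin{table}[t]
\centering
\caption{\textbf{Parallelism bounds}, up to logarithms. The centralized bound is $N^{3/4}$. SAT-SGD assumes smooth convex sample losses and forwards $\tO(\sqrt N)$ samples; the other two methods forward none. Its ring and torus entries cannot be improved by forwarding more.}\label{tab:par}
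\medskip
\begin{tabular}{lllll}
\toprule
Topology & $1/\rho$ & DAT-SGD & \citet{kluger} & SAT-SGD\\
\midrule
Ring & $M^2$ & $N^{1/6}$ & $N^{3/8}$ & $N^{1/2}$\\
Torus & $M$ & $N^{1/4}$ & $N^{1/2}$ & $N^{2/3}$\\
3D torus & $M^{2/3}$ & $N^{3/10}$ & $N^{9/16}$ & $N^{3/4}$\\
Any & & $\rho N^{1/2}$ & $\rho^{1/2}N^{3/4}$ & $\max\{N^{1/2},\min\{\rho^{1/3}N^{5/6},N^{3/4}\}\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

The product of a network factor and the accelerated iteration count goes back to \citet{scaman}. It persists for finite sums \citep{hendrikx} and in the best stochastic rates \citep{kluger,sun}; see Table~\ref{tab:rates}. Methods that aggregate along spanning trees \citep{tyurin} replace the spectral gap by distances, but with heterogeneous data the product remains. It can be reduced if the local Hessians are assumed to be similar \citep{tian}. We make no such assumption.

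Sharing a small dataset is a known practical remedy for heterogeneity \citep{zhao}. The closest theory is that of \citet{lee}. They consider a finite sum with condition number $\kappa$, whose terms are loaded at random from central storage, $n$ per machine, and show that $\widetilde\Theta(1+\sqrt{\kappa/n})$ global synchronizations are necessary and sufficient. Their model has no topology, and their stochastic steps consume a newly loaded sample each time. Here the objective is a population loss, every hop and every gradient takes a round, and the same few samples must serve through many synchronizations.

Our method combines several known ideas. Its inner loop builds on the Anytime conversion \citep{cutkosky}, which underlies DAT-SGD, and on its optimistic analysis with Bregman terms \citep{joulani}. The gradient estimator is a nested form of SVRG \citep{johnson,zhou,asi}. The pull toward an anchor point comes from Katyusha \citep{allenzhu}; we apply it at all dyadic scales and to both Anytime sequences. The outer loops use a gradient-corrected surrogate as in DANE \citep{shamir}, replace-one stability \citep{bousquet}, and accelerated proximal steps \citep{guler,lin}. Random rounding as a way to reuse randomness is due to \citet{saks}, and \citet{jin} reuse samples across the subproblems of variance-reduced methods by a related perturbation. Our lower bound combines the alternating chain of \citet{arjevani} and \citet{scaman} with many parallel copies, as in \citet{lee}, and Lipschitz links, as in \citet{woodworth}.

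\begin{table}[t]
\centering
\caption{\textbf{Rounds to $\epsilon$-accuracy} with heterogeneous data, omitting logarithms and problem constants. The diameter always satisfies $\Delta=\tO(1/\sqrt\rho)$.}\label{tab:rates}
\medskip
\begin{tabular}{lll}
\toprule
Reference & Rounds & Samples forwarded\\
\midrule
\citet{eisen} & $\frac1{M\epsilon^2}+\frac1{\rho\epsilon}$ & $0$\\[3pt]
\citet{kluger} & $\frac1{M\epsilon^2}+\frac1{\sqrt{\rho\epsilon}}$ & $0$\\[3pt]
This work, any graph & $\frac1{M\epsilon^2}+\frac1{\sqrt\epsilon}+\Delta+\big(\frac{\Delta^2}{\epsilon}\big)^{1/3}$ & $\le\min\{\Delta^2,1/\epsilon\}$\\[3pt]
This work, tori & $\frac1{M\epsilon^2}+\frac1{\sqrt\epsilon}+\Delta$ & $\le\min\{\Delta^2,1/\epsilon\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup and Background}

Machine $i\in[M]$ draws independent samples from a distribution $\mathcal D_i$. The goal is to minimize
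\[
f(x)\coloneqq\frac1M\sum_{i=1}^Mf_i(x),\qquad f_i(x)\coloneqq\E_{z\sim\mathcal D_i}[\ell(x,z)],\qquad x\in\R^d .
\]
The machines start at the origin, and $f$ has a minimizer $x^*$ with $\norm{x^*}\le D$. We write $f^*=f(x^*)$. An algorithm has \emph{accuracy} $\epsilon$ if the output $\hat x$ of every machine satisfies $\E f(\hat x)-f^*\le\epsilon$.

\begin{assumption}[Smooth convex losses]\label{as:smooth}
For every $z$, the function $\ell(\cdot,z)$ is convex and $L$-smooth.
\end{assumption}

\begin{assumption}[Bounded noise variance]\label{as:noise}
For all $x$ and $i$, $\E_{z\sim\mathcal D_i}\norm{\nabla\ell(x,z)-\nabla f_i(x)}^2\le\sigma^2$.
\end{assumption}

Assumption~\ref{as:smooth} is stronger than the smoothness of $f_i$ required by \citet{eisen} and \citet{kluger}. By itself it does not lift their barrier, as Theorem~\ref{thm:lower} shows with $S=0$. The distributions $\mathcal D_i$ may be entirely unrelated. Throughout, $\kappa\coloneqq LD^2/\epsilon$, and $\tO$ hides fixed powers of $\log(2Md\kappa)$.

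\paragraph{Decentralized Training.}
The machines form a connected undirected graph of diameter $\Delta$. In each round, a machine may draw one sample, evaluate one gradient $\nabla\ell(x,z)$ of a sample it holds, and then send one message to each neighbor. A message is \emph{either one vector in $\R^d$ or one sample}. A sample that is ever sent is called \emph{forwarded}. All rounds are counted, including those spent on communication, so $T$ rounds correspond to a budget of $N=MT$ samples. The graph and the parameters $L,D,\sigma$ are known, and the machines share a random seed that is independent of the data.

For a margin loss $\ell(x,z)=\varphi(\ip zx)$ with $\varphi'(0)\ne0$, such as the logistic or smoothed hinge loss, we have $z=\nabla\ell(0,z)/\varphi'(0)$. Forwarding a sample then amounts to sending one stochastic gradient.

Our algorithm communicates along a rooted spanning tree, whose root we call the \emph{hub}.

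\begin{definition}[Height and load]
Let $M_u$ be the number of machines in the subtree of $u$. The \emph{height} and the \emph{load} of the tree are
\[
H\coloneqq\max_u\,(1+\depth(u)),\qquad \Lambda\coloneqq\max_u\,(1+\depth(u))\frac{M_u}{M}.
\]
\end{definition}

The load is large when much of the data sits behind a single link far from the hub.

\begin{lemma}\label{lem:trees}
Every connected graph has a spanning tree with $1\le\Lambda\le H\le\Delta+1$. If the graph supports a symmetric gossip matrix with spectral gap $\rho$, then $\Delta=\bigO(\log(2M)/\sqrt\rho)$. For $k\ge2$, the $k$-dimensional torus of side $n$ has a spanning tree with $H\le kn$ and $\Lambda\le\max\{8,k\}$.
\end{lemma}

The proof is in Appendix~\ref{app:net}.

\subsection{Parallelism Bounds}

To compute a parallelism bound, we fix $L,D,\sigma>0$, take $d$ at most polynomial in $N$, and set $\epsilon=\Theta(\sigma D/\sqrt N)$. Then $\kappa=\Theta(\sqrt N)$, and the statistical term $\sigma^2D^2/(M\epsilon^2)$ is of order $N/M$. The bound is the largest $M$ for which all other terms are also at most $N/M$. A term $\sqrt\kappa$ gives $M\lesssim N^{3/4}$, and a term $\Delta\sqrt\kappa$ gives $M\lesssim N^{3/4}/\Delta$. A term $\Delta$ alone gives the much milder condition $M\lesssim N/\Delta$.

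\section{The Pitfalls of Sharing Samples}\label{sec:pitfall}

We first explain informally why sharing helps, and why the direct ways of using it fall short. A set of $s$ random samples from across the network describes the curvature of $f$ down to the scale $L/s$. Given a few global gradients, it should suffice for solving a proximal subproblem with regularization $L/s$. An accelerated method needs $\sqrt{\kappa/s}$ such subproblems. If each takes $\tO(\Delta)$ rounds, the total is $\Delta\sqrt{\kappa/s}$, which equals $\sqrt\kappa$ at $s=\Delta^2$. Three difficulties stand in the way.

\emph{The samples must be processed in parallel.} At $s=\Delta^2$ a subproblem has condition number $\Delta^2$, so even accelerated descent with exact gradients takes $\Delta$ steps. We can afford only polylogarithmically many rounds per step. The hub alone would need $\Delta^2$ rounds to read the samples, and spreading them over the network makes every step wait for distant machines.

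\emph{The samples must be reused.} A fresh set for every subproblem costs $\sqrt{s\kappa}$ samples in total. If a set is reused, later iterates depend on it. In high dimension it then need not represent $f$ at those iterates.

\emph{Noise obstructs reuse.} The exact solution of a subproblem does not depend on which samples helped to find it, so a very accurate solver leaks almost nothing about them. A population objective, however, cannot be minimized below the statistical error.

\section{SAT-SGD: Shared-Sample Anytime SGD}

Section~\ref{sec:dyadic} resolves the first difficulty by a new form of Anytime averaging. Section~\ref{sec:ext} resolves the other two and states the main theorem. We sketch its proof in Section~\ref{sec:sketch} and give the matching lower bound in Section~\ref{sec:lower}.

\subsection{Dyadic Anytime SGD}\label{sec:dyadic}

Consider a finite sum $\phi=\frac1n\sum_{j=1}^n\phi_j$ of convex $\beta$-smooth functions, and a horizon $K=2^J$ with $J\ge1$. The \emph{level} $\nu(k)$ of step $k$ is the exponent of the largest power of two dividing $k$. Its \emph{anchor} is $p(k)\coloneqq k-2^{\nu(k)}$. Thus $p(k)=0$ exactly when $k$ is a power of two.

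Anytime SGD forms each query point by averaging the previous query point with the new iterate. We move part of the weight from step $k-1$ to the anchor. Define
\[
\theta\coloneqq\frac1{2(J+1)},\qquad A_k\coloneqq\frac{k(k+1)}2,\qquad C_k\coloneqq\{l\in[K]:p(l)<k\le l\},
\]
\[
a_k\coloneqq A_{k-1}-\theta\sum_{l\in C_k}A_{p(l)},\qquad a_k'\coloneqq1-\theta|C_k| .
\]
A \emph{batch family} assigns to every $k\in[K]$ with $p(k)>0$ a list $\mathcal B_k$ of $4^{\nu(k)}$ indices. All indices are independent and uniform on $[n]$.

\begin{algorithm}[t]
\caption{Dyadic Anytime SGD}\label{alg:dyadic}
\begin{algorithmic}[1]
\STATE \textbf{Input:} initial point $x_0$, batch family $(\mathcal B_k)$.
\STATE Set $w_0=x_0$, $g_0=\delta_0=0$ and $\eta=\theta^2/(28\beta)$.
\FOR{$k=1,\dots,K$}
\STATE $w_k=\big(a_k'w_{k-1}+\theta w_{p(k)}-\eta(kg_{k-1}+\delta_{k-1})\big)/(a_k'+\theta)$
\STATE $x_k=\big(a_kx_{k-1}+\theta A_{p(k)}x_{p(k)}+kw_k\big)/(a_k+\theta A_{p(k)}+k)$
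\IF{$p(k)=0$}
\STATE $g_k=\nabla\phi(x_k)$
\ELSE
\STATE $g_k=g_{p(k)}+4^{-\nu(k)}\sum_{j\in\mathcal B_k}\big(\nabla\phi_j(x_k)-\nabla\phi_j(x_{p(k)})\big)$
\ENDIF
\STATE $\delta_k=k(g_k-g_{k-1})$
\ENDFOR
\STATE \textbf{Output:} $x_K$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:dyadic}
If $x^\circ$ minimizes $\phi$, then Algorithm~\ref{alg:dyadic} satisfies
\[
\E\phi(x_K)-\phi(x^\circ)\le\frac{224(J+1)^2\beta\norm{x_0-x^\circ}^2}{K^2}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:dyadic}. The rate is the accelerated one, although half of the steps use a single sample. A batch of size $4^\nu$ is needed only about once in $2^\nu$ steps. This matches what any connected network can supply, because a path of $2^\nu$ machines evaluates $4^\nu$ gradients in $2^\nu$ rounds.

\subsection{Extension to the Decentralized Setup}\label{sec:ext}

Fix a sharing parameter $s$ with $1\le s\le\min\{H^2,\kappa\}$. Put $\mu\coloneqq\epsilon/D^2$ and $\lambda\coloneqq L/s$, so that $\mu\le\lambda\le L$.

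\paragraph{Freezing the noise.}
SAT-SGD runs in logarithmically many stages. A stage starts at a point $y$ and computes a large-batch estimate $g$ of $\nabla f(y)$. Every machine then draws $m\coloneqq\lceil72\kappa/M\rceil$ further samples. Together they form a \emph{pool} $z_1,\dots,z_n$, where $n=mM$. The stage minimizes
\begin{equation}\label{eq:Phi}
\Phi(x)\coloneqq\frac1n\sum_{j=1}^n\ell_y(x,z_j)+\ip gx+\frac\mu2\norm x^2,
\end{equation}
where $\ell_y(x,z)\coloneqq\ell(x,z)-\ell(y,z)-\ip{\nabla\ell(y,z)}{x-y}$. This is a small finite sum, so it can be minimized to high accuracy.

\paragraph{Reusing the shared samples.}
We minimize $\Phi$ by accelerated steps with the map
\[
\prox(c)\coloneqq\argmin_x\Big\{\Phi(x)+\frac\lambda2\norm{x-c}^2\Big\}.
\]
At the start of the stage we draw $q$ independent batch families, once. Let $\mathcal A(c)$ be the result of $q$ successive runs of Algorithm~\ref{alg:dyadic}, one per family. The first run starts at $c$, and each later run starts at the previous output. The runs use $\beta=3L$ and
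\[
\phi_j(x)=\ell_y(x,z_j)+\ip gx+\frac\mu2\norm x^2+\frac\lambda2\norm{x-c}^2 .
\]
We round $\mathcal A(c)$ randomly to a fine grid. With high probability the result equals the rounding of $\prox(c)$, which does not depend on the batch families.

\paragraph{Placing the shared samples.}
Let $h_\nu\coloneqq\lceil2^\nu H/\sqrt s\rceil$. The $i$-th entry of a batch of level $\nu$ has target depth $h_\nu+(i\bmod h_\nu)$. If the owner of that sample is deeper, it forwards a copy to its ancestor at the target depth. Otherwise the owner handles the entry itself. Frequent small batches thus lie near the hub, and rare large batches lie farther out. If the random batches are unusually unbalanced, an event that we call \emph{overload} and define in Appendix~\ref{app:net}, the stage is skipped.

\medskip
Algorithm~\ref{alg:sat} gives the full method. Let $J$ be the least positive integer with $4^J\ge5376\,s(J+1)^2$, and set
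\begin{gather*}
\gamma=\frac1{64\kappa^{3/2}},\qquad\tau=\sqrt{\frac\mu{2\lambda}},\qquad R=\Big\lceil\frac2\tau\ln\frac1\gamma\Big\rceil,\qquad q=\Big\lceil\log_2\frac{4dR^2\sqrt\kappa}{\gamma^3}\Big\rceil,\\
I=\lceil\log_3(2\kappa)\rceil,\qquad b_t=1+\Big\lfloor2^{t-I}\,\frac{24\sigma^2D^2}{M\epsilon^2}\Big\rfloor .
\end{gather*}

\begin{algorithm}[t]
\caption{Shared-sample Anytime SGD (SAT-SGD)}\label{alg:sat}
\begin{algorithmic}[1]
\STATE Set $y=0$. All iterates are kept at the hub.
\FOR{$t=1,\dots,I$}
\STATE Broadcast $y$. Let $g$ be the average of $b_t$ fresh gradients at $y$ from each machine.
\STATE Draw a fresh pool and $q$ batch families. Set $\Gamma=\norm{g+\mu y}/\mu$ and $\omega=\gamma\Gamma/(R\sqrt d)$.
\IF{$\Gamma>0$ and there is no overload}
\STATE Forward the samples named in the batches. Set $u_0=v_0=y$.
\FOR{$r=0,\dots,R-1$}
\STATE $c_r=(u_r+\tau v_r)/(1+\tau)$
\STATE $u_{r+1}=\omega\lfloor\mathcal A(c_r)/\omega+U_r\mathbf 1\rfloor$ coordinatewise, with a fresh $U_r\sim\mathrm{Unif}[0,1)$
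\STATE $v_{r+1}=u_r+(u_{r+1}-u_r)/\tau$
\ENDFOR
\STATE Replace $y$ by the projection of $u_R$ onto the ball of radius $\Gamma$ around $y$.
\ENDIF
\ENDFOR
\STATE Broadcast $y$, which every machine outputs.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, and the network has a spanning tree of height $H$ and load $\Lambda$. Let $0<\epsilon\le LD^2$ and $1\le s\le\min\{H^2,\kappa\}$. Then SAT-SGD has accuracy $\epsilon$. In every execution it forwards $\tO(s)$ samples and takes at most
\[
\frac{48\sigma^2D^2}{M\epsilon^2}+\tO\left(\Big(H+\frac\kappa M\Big)\sqrt{\frac\kappa s}+\frac{\Lambda s}H\right)
\]
rounds.
\end{theorem}

The proof is in Appendix~\ref{app:main}, together with those of the next two corollaries. The term $\Lambda s/H$ is the time spent moving samples. The term containing $\kappa/M$ does not depend on the topology. Up to logarithms, the statistical term dominates it once $\epsilon$ is below
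\[
\epsilon_0\coloneqq\min\{LD^2,\ \sigma^4/(L^3D^2)\}.
\]

\begin{corollary}\label{cor:budget}
For every budget $S\ge0$ and every $0<\epsilon\le\epsilon_0$, accuracy $\epsilon$ can be reached with at most $S$ forwarded samples in
\begin{equation}\label{eq:tradeoff}
\tO\left(\frac{\sigma^2D^2}{M\epsilon^2}+\sqrt\kappa+H+H\sqrt{\frac\kappa{1+S}}+(\Lambda H\kappa)^{1/3}\right)
\end{equation}
rounds.
\end{corollary}

\begin{corollary}\label{cor:par}
Fix $L,D,\sigma>0$, let $d$ be at most polynomial in $N$, and let $N$ be large. SAT-SGD reaches accuracy $10\sigma D/\sqrt N$ within $N/M$ rounds, forwarding $\tO(\min\{H^2,\sqrt N\})$ samples, whenever
\[
M\le\frac1{\mathrm{polylog}(N)}\min\left\{N^{3/4},\ \frac NH,\ \frac{N^{5/6}}{(\Lambda H)^{1/3}}\right\}.
\]
In particular, it attains the last column of Table~\ref{tab:par}.
\end{corollary}

\paragraph{Transient Iteration Complexity.}
In terms of rounds, the rate $\sigma D/\sqrt{MT}$ is reached once $T$ exceeds $\tO(M^{1/3}+H+(M\Lambda^2H^2)^{1/5})$. This is $\tO(M)$ on the ring and $\tO(\sqrt M)$ on the torus, which in both cases is the diameter. The corresponding values are $M^5$ and $M^3$ for DAT-SGD, and $M^{5/3}$ and $M$ for the method of \citet{kluger}.

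\subsection{Proof Sketch}\label{sec:sketch}

Let $f_\mu(x)\coloneqq f(x)+\frac\mu2\norm x^2$ and $G(x)\coloneqq f_\mu(x)-\min f_\mu$. Consider a stage that starts at a fixed point $y$ with local batch size $b$. Let $y^+$ be the exact minimizer of \eqref{eq:Phi}, and let $\hat y$ be the point at which the stage ends. The proof rests on three lemmas.

\begin{lemma}[Progress of a stage]\label{lem:stage}
$\E G(y^+)\le\frac18G(y)+\frac{9\sigma^2}{16\mu Mb}$.
\end{lemma}

The pool only estimates differences of gradients. Their variance is controlled by the optimality gap, so $\bigO(\kappa)$ samples suffice and the heterogeneity cancels.

\begin{lemma}[Cost of a stage]\label{lem:cost}
Overload has probability at most $\gamma^2$. Without overload, a stage forwards $\tO(s)$ samples in $\tO(H+\Lambda s/H)$ rounds, and each evaluation of $\mathcal A$ takes $\tO(H+m)$ rounds.
\end{lemma}

A step of level $\nu$ costs $\tO(h_\nu)$ rounds and occurs at most $K/2^\nu$ times per run. Since $K=\tO(\sqrt s)$, each level costs $\tO(H)$ rounds.

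\begin{lemma}[Reuse]\label{lem:reuse}
Conditionally on $g$ and the pool, $\E\norm{\hat y-y^+}^2\le24\kappa\gamma^2\Gamma^2$.
\end{lemma}

Here we compare the algorithm with an ideal process that rounds exact proximal points. The ideal process never looks at the batches, so Lemma~\ref{lem:dyadic} applies at each of its iterates. With high probability the two processes then agree exactly.

Lemmas~\ref{lem:stage} and~\ref{lem:reuse} show that a stage divides the gap by three, up to noise. By Lemma~\ref{lem:cost}, its $R=\tO(\sqrt{\kappa/s})$ proximal steps fit within the stated number of rounds.

\subsection{A Matching Lower Bound}\label{sec:lower}

Say that a machine \emph{knows} a coordinate if that coordinate is nonzero in some gradient it has computed or some vector it has received. An algorithm is \emph{zero-respecting} \citep{carmon} if the queries, vector messages and output of each machine are supported on coordinates it knows. This class contains the linear-span methods for which the earlier lower bounds were proved. It also contains SAT-SGD, whose rounding maps zero to zero. An algorithm may be randomized, may choose adaptively which samples to forward, and may reuse them without limit.

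\begin{theorem}\label{thm:lower}
Let $V_0,V_1$ be disjoint sets of $\pi M$ machines each, where $\pi\in(0,\frac12]$, at distance $r$ from each other. Let $\chi$ be the number of edges leaving $V_0$ plus the number leaving $V_1$. Suppose that $\epsilon\le\pi LD^2/16$, $\sigma^2\ge36L\epsilon/\pi$ and $d\ge\kappa$. Consider a zero-respecting algorithm that runs for $T$ rounds, forwards at most $S$ samples, and has accuracy $\epsilon$ on every instance satisfying Assumptions~\ref{as:smooth} and~\ref{as:noise}. Then
\[
T=\Omega\left(\frac{\sigma^2D^2}{M\epsilon^2}+\sqrt\kappa+r+r\sqrt{\frac{\pi\kappa}{1+S}}+\Big(\frac{\pi r^2\kappa}\chi\Big)^{1/3}\right).
\]
\end{theorem}

\begin{corollary}\label{cor:tight}
Consider a ring, or a torus of fixed dimension, with side at least $4$ and the tree of Lemma~\ref{lem:trees}. Let $\epsilon\le\epsilon_0/252$ and $d\ge\kappa$. For every budget $S$, the bound \eqref{eq:tradeoff} is the optimal round complexity of zero-respecting algorithms, up to logarithmic factors.
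\end{corollary}

Both are proved in Appendix~\ref{app:lower}. The terms $\sqrt\kappa$ and $r$ force $M=\bigO(\min\{N^{3/4},N/\Delta\})$ on these graphs, however many samples are forwarded. The ring and torus entries of Table~\ref{tab:par} are therefore optimal in this class.

\section{Conclusion and Future Work}

The parallelism barrier of decentralized SCO depends on keeping every sample in place. Forwarding $\tO(\Delta^2)$ samples turns the product $\Delta\sqrt\kappa$ into the sum $\Delta+\sqrt\kappa$, plus a bandwidth term on networks with narrow bottlenecks. On rings and tori we have determined the whole trade-off, up to logarithms.

Several questions remain. We do not have a matching lower bound on every graph, nor a tight bound when the noise is so small that $\epsilon>\epsilon_0$. SAT-SGD relies on a hub and a fixed tree, its logarithmic factors are not optimized, and we have not tested it empirically. A symmetric gossip version would be more robust. Finally, the forwarded samples are disclosed in full. It would be valuable to know whether private or synthetic samples can play the same role.

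\appendix

\section{Dyadic Anytime SGD Analysis}\label{app:dyadic}

\begin{proof}[Proof of Lemma~\ref{lem:dyadic}]
Write $D_0=\norm{x_0-x^\circ}$ and $\nabla_k=\nabla\phi(x_k)$. Let $\Br_{l,k}=\phi(x_l)-\phi(x_k)-\ip{\nabla_k}{x_l-x_k}\ge0$, and set
\[
X\coloneqq\sum_kA_{k-1}\E\Br_{k-1,k},\qquad Y\coloneqq\sum_kA_{p(k)}\E\Br_{p(k),k},\qquad Z\coloneqq\sum_k\E\norm{w_k-w_{p(k)}}^2 .
\]
Sums run over $[K]$ unless stated otherwise.

\paragraph{The weights.}
An element of $C_k$ of level $\nu$ is a multiple of $2^\nu$ in $[k,k+2^\nu)$, so there is at most one per level. Hence $|C_k|\le J+1$, which gives $a_k\ge A_{k-1}/2$ and $a_k'\ge1/2$. For any real numbers $y_0,\dots,y_K$ we have $y_l-y_{p(l)}=\sum_{k:\,l\in C_k}(y_k-y_{k-1})$. Therefore
\begin{align}
\sum_k\big[a_k(y_k-y_{k-1})+\theta A_{p(k)}(y_k-y_{p(k)})\big]&=\sum_kA_{k-1}(y_k-y_{k-1}),\label{eq:tel1}\\
\sum_k\big[a_k'(y_k-y_{k-1})+\theta(y_k-y_{p(k)})\big]&=y_K-y_0.\label{eq:tel2}
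\end{align}

\paragraph{The Anytime conversion.}
Take $y_k=\phi(x_k)-\phi(x^\circ)$. The update of $x_k$ says that
\[
k(w_k-x_k)=a_k(x_k-x_{k-1})+\theta A_{p(k)}(x_k-x_{p(k)}).
\]
We have $\ip{\nabla_k}{x_k-x_l}=y_k-y_l+\Br_{l,k}$ and $\ip{\nabla_k}{x_k-x^\circ}\ge y_k$. Also $\sum_k[ky_k+A_{k-1}(y_k-y_{k-1})]=A_Ky_K$. With \eqref{eq:tel1}, these give
\begin{equation}\label{eq:conv}
A_K\E y_K+\frac X2+\theta Y\le\E\sum_kk\ip{\nabla_k}{w_k-x^\circ}.
\end{equation}

\paragraph{The regret.}
Let $\hat g_k=kg_{k-1}+\delta_{k-1}$, so that $\eta\hat g_k=a_k'(w_{k-1}-w_k)+\theta(w_{p(k)}-w_k)$. Apply the identity
\[
2\ip{w_l-w_k}{w_k-x^\circ}=\norm{w_l-x^\circ}^2-\norm{w_k-x^\circ}^2-\norm{w_k-w_l}^2
\]
and then \eqref{eq:tel2} to the numbers $\norm{w_k-x^\circ}^2$. This yields
\[
2\eta\sum_k\ip{\hat g_k}{w_k-x^\circ}=D_0^2-\norm{w_K-x^\circ}^2-\sum_ka_k'\norm{w_k-w_{k-1}}^2-\theta\sum_k\norm{w_k-w_{p(k)}}^2 .
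\]
Next, $kg_k=\hat g_k+\delta_k-\delta_{k-1}$, and summation by parts gives
\[
\sum_k\ip{\delta_k-\delta_{k-1}}{w_k-x^\circ}=\sum_{k<K}\ip{\delta_k}{w_k-w_{k+1}}+\ip{\delta_K}{w_K-x^\circ}.
\]
Using $\ip\delta w\le\eta\norm\delta^2+\norm w^2/(4\eta)$ and $a_k'\ge1/2$, we obtain
\begin{equation}\label{eq:regret}
\E\sum_kk\ip{g_k}{w_k-x^\circ}\le\frac{D_0^2}{2\eta}+\eta\sum_k\E\norm{\delta_k}^2-\frac\theta{2\eta}Z .
\end{equation}

\paragraph{The estimation errors.}
Let $e_k=g_k-\nabla_k$ for $k\ge1$, and let $\mathcal K=\{k\in[K]:p(k)>0\}$. Then $e_k=0$ for $k\notin\mathcal K$. For $k\in\mathcal K$, put $\xi_k=e_k-e_{p(k)}$. The points $w_k$ and $x_k$ depend only on the batches before $\mathcal B_k$. So the $\xi_k$ are martingale differences, and Lemma~\ref{lem:coco} gives
\[
\sigma_k^2\coloneqq\E\norm{\xi_k}^2\le2\beta\,4^{-\nu(k)}\,\E\Br_{p(k),k}.
\]
Since $p(k)^2\le2A_{p(k)}$, it follows that
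\begin{equation}\label{eq:W}
W\coloneqq\sum_{k\in\mathcal K}4^{\nu(k)}p(k)^2\sigma_k^2\le4\beta Y .
\end{equation}

The map $p$ clears the lowest nonzero binary digit. Hence the chain $l,p(l),p(p(l)),\dots$ contains $k\in\mathcal K$ exactly when $l$ lies in $I_k\coloneqq\{k,\dots,k+2^{\nu(k)}-1\}\subseteq\mathcal K$. Thus
\[
e_l=\sum_{k\in\mathcal K:\,l\in I_k}\xi_k,\qquad\E\norm{e_l}^2=\sum_{k\in\mathcal K:\,l\in I_k}\sigma_k^2 .
\]
For $k\in\mathcal K$ we have $p(k)\ge2^{\nu(k)+1}$, so every $l\in I_k$ satisfies $l+1\le2p(k)$.

Since $x_1=x_0$, we have $\norm{\delta_1}\le\beta D_0$. For $k\ge2$, write $g_k-g_{k-1}=(\nabla_k-\nabla_{k-1})+e_k-e_{k-1}$, and use $k^2\le4A_{k-1}$ and $\norm{\nabla_k-\nabla_{k-1}}^2\le2\beta\Br_{k-1,k}$. This gives
\begin{equation}\label{eq:delta}
\sum_k\E\norm{\delta_k}^2\le\beta^2D_0^2+24\beta X+6\sum_l(l+1)^2\E\norm{e_l}^2\le\beta^2D_0^2+24\beta X+24W .
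\end{equation}

\paragraph{Bounding the bias.}
The error $\xi_k$ persists throughout $I_k$ and is correlated with the later iterates there. For $t\in\mathcal K$, let $m_t=\sum_{l\in I_t}l$. Since $\E\ip{\xi_k}{w_k-x^\circ}=0$,
\[
\E\sum_ll\ip{e_l}{w_l-x^\circ}=\E\sum_{k\in\mathcal K}\Big\langle\xi_k,\sum_{l\in I_k}l(w_l-w_k)\Big\rangle=\E\sum_{t\in\mathcal K}m_t\ip{e_{p(t)}}{w_t-w_{p(t)}}.
\]
For the last equality, we expand $w_l-w_k$ into increments $w_t-w_{p(t)}$ along the chain from $l$ to $k$, and use that $t\in I_k\setminus\{k\}$ if and only if $p(t)\in I_k$.

The set $I_k\setminus\{k\}$ has $2^{\nu(k)-1-j}$ elements of each level $j<\nu(k)$, and such an element $t$ has $m_t\le2^{j+1}p(k)$. Therefore
\[
\sum_{t\in\mathcal K}m_t^2\,\E\norm{e_{p(t)}}^2=\sum_{k\in\mathcal K}\sigma_k^2\sum_{t\in I_k\setminus\{k\}}m_t^2\le\sum_{k\in\mathcal K}\sigma_k^2\,p(k)^2\sum_{j<\nu(k)}2^{\nu(k)+1+j}\le2W .
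\]
Young's inequality now gives
\begin{equation}\label{eq:bias}
-\E\sum_ll\ip{e_l}{w_l-x^\circ}\le\frac\theta{2\eta}Z+\frac\eta\theta W .
\end{equation}

\paragraph{Combining the bounds.}
Insert \eqref{eq:regret}, \eqref{eq:delta} and \eqref{eq:bias} into \eqref{eq:conv}. As $\theta\le1/4$, we have $24+1/\theta\le7/\theta$. With \eqref{eq:W},
\[
A_K\E y_K+\frac X2+\theta Y\le\Big(\frac1{2\eta}+\eta\beta^2\Big)D_0^2+24\eta\beta X+\frac{28\eta\beta}\theta Y .
\]
For $\eta=\theta^2/(28\beta)$, the left side absorbs the terms in $X$ and $Y$, and $\eta\beta^2\le1/(2\eta)$. Hence $\E y_K\le D_0^2/(\eta A_K)\le224(J+1)^2\beta D_0^2/K^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first derive the theorem from Lemmas~\ref{lem:stage}--\ref{lem:reuse}. Lemmas~\ref{lem:stage} and~\ref{lem:reuse} are proved below, and Lemma~\ref{lem:cost} in Appendix~\ref{app:net}.

\begin{proof}
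Consider a stage with starting point $y$ and batch size $b$. The function $f_\mu$ is $2L$-smooth, so Lemma~\ref{lem:coco} gives
\[
G(\hat y)\le2G(y^+)+2L\norm{\hat y-y^+}^2,\qquad\mu^2\E\Gamma^2=\E\norm{g+\mu y}^2\le4LG(y)+\frac{\sigma^2}{Mb}.
\]
By Lemmas~\ref{lem:stage} and~\ref{lem:reuse}, with $L/\mu=\kappa\ge1$ and $\gamma^2=1/(4096\kappa^3)$,
\[
\E G(\hat y)\le\Big(\frac14+192\kappa^3\gamma^2\Big)G(y)+\Big(\frac98+48\kappa^2\gamma^2\Big)\frac{\sigma^2}{\mu Mb}\le\frac{G(y)}3+\frac{2\sigma^2}{\mu Mb}.
\]
Initially $G(0)\le f(0)-f^*\le\kappa\epsilon/2$. The choice of $b_t$ ensures $2\sigma^2/(\mu Mb_t)\le2^{I-t}\epsilon/12$. So the final point $\hat x$ satisfies
\[
\E G(\hat x)\le3^{-I}\frac{\kappa\epsilon}2+\frac\epsilon{12}\sum_{t=1}^I\Big(\frac23\Big)^{I-t}\le\frac\epsilon2 .
\]
Since $f(\hat x)-f^*\le G(\hat x)+\mu D^2/2$, the algorithm has accuracy $\epsilon$.

By Lemma~\ref{lem:cost}, stage $t$ forwards $\tO(s)$ samples and takes at most
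\[
b_t+m+\tO\big(H+\Lambda s/H+R(H+m)\big)
\]
rounds. Finally, $I=\tO(1)$, $R=\tO(\sqrt{\kappa/s})$, $m\le1+72\kappa/M$ and $\sum_tb_t\le I+48\sigma^2D^2/(M\epsilon^2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stage}}

\begin{proof}
Let $x_\mu$ minimize $f_\mu$, and let $\xi=g-\nabla f(y)$, so that $\E\norm\xi^2\le\sigma^2/(Mb)$. Put
\[
\hat\ell(x)=\frac1n\sum_j\ell_y(x,z_j),\qquad\bar\ell(x)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}.
\]
Every machine contributes $m$ samples, so $\E\hat\ell(x)=\bar\ell(x)$ for fixed $x$. All expectations below are finite, because $\norm{y^+-y}\le\Gamma$ and $0\le\ell_y(x,z)\le\frac L2\norm{x-y}^2$.

Up to an additive constant, $\Phi=f_\mu+(\hat\ell-\bar\ell)+\ip\xi\cdot$. Strong convexity gives $\Phi(y^+)+\frac\mu2\norm{y^+-x_\mu}^2\le\Phi(x_\mu)$. Taking expectations and applying Young's inequality to $\ip\xi{x_\mu-y^+}$, we get
\begin{equation}\label{eq:gen}
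\E G(y^+)\le\E\big[\bar\ell(y^+)-\hat\ell(y^+)\big]+\frac{\sigma^2}{2\mu Mb}.
\end{equation}

Let $z_j'$ be an independent copy of $z_j$. Let $y^j$ minimize \eqref{eq:Phi} with $z_j$ replaced by $z_j'$ and the same $g$. The pairs $(y^j,z_j)$ and $(y^+,z_j')$ have the same distribution. Put $Q_j=\norm{\nabla\ell_y(y^j,z_j)}$ and $Q_j'=\norm{\nabla\ell_y(y^+,z_j')}$. The common part of the two objectives is $\mu$-strongly convex, so their optimality conditions give
\begin{align*}
\mu n\norm{y^j-y^+}^2&\le\ip{\nabla\ell_y(y^+,z_j)-\nabla\ell_y(y^j,z_j')}{y^j-y^+}\\
&\le\ip{\nabla\ell_y(y^j,z_j)-\nabla\ell_y(y^+,z_j')}{y^j-y^+}.
\end{align*}
The second line uses the monotonicity of both gradients. Hence $\norm{y^j-y^+}\le(Q_j+Q_j')/(\mu n)$. By convexity and $\E Q_j^2=\E Q_j'^2$,
\[
\E\big[\bar\ell(y^+)-\hat\ell(y^+)\big]=\frac1n\sum_j\E\big[\ell_y(y^j,z_j)-\ell_y(y^+,z_j)\big]\le\frac1n\sum_j\E\big[Q_j\norm{y^j-y^+}\big]\le\frac2{\mu n^2}\sum_j\E Q_j'^2 .
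\]

For any fixed $x$, Lemma~\ref{lem:coco} gives
\[
\frac1n\sum_j\E\norm{\nabla\ell(x,z_j')-\nabla\ell(x_\mu,z_j')}^2\le2L\big(f(x)-f(x_\mu)-\ip{\nabla f(x_\mu)}{x-x_\mu}\big)\le2LG(x).
\]
The copies $z_j'$ are independent of $y^+$, and $Q_j'=\norm{\nabla\ell(y^+,z_j')-\nabla\ell(y,z_j')}$. So $\frac1n\sum_j\E Q_j'^2\le4L(\E G(y^+)+G(y))$. As $n\ge72L/\mu$, the first term on the right of \eqref{eq:gen} is at most $\frac19(\E G(y^+)+G(y))$. Rearranging proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reuse}}

\begin{proof}
Condition on $g$ and the pool. Since $\nabla\Phi(y)=g+\mu y$, we have $\norm{y-y^+}\le\Gamma$. The claim is trivial if $\Gamma=0$, so assume $\Gamma>0$.

\paragraph{Rounding.}
Let $\mathcal R_r(x)=\omega\lfloor x/\omega+U_r\mathbf 1\rfloor$. It moves each coordinate by at most $\omega$. Two numbers $a,a'$ are rounded differently with probability at most $|a-a'|/\omega$. Thus, for fixed $x$ and $x'$,
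\begin{equation}\label{eq:round}
\norm{\mathcal R_r(x)-x}\le\frac{\gamma\Gamma}R,\qquad\Pr[\mathcal R_r(x)\ne\mathcal R_r(x')]\le\frac{\sqrt d\,\norm{x-x'}}\omega=\frac{dR\norm{x-x'}}{\gamma\Gamma}.
\end{equation}

\paragraph{The ideal process.}
Define $(\bar u_r,\bar v_r,\bar c_r)$ as in Algorithm~\ref{alg:sat}, with the same $U_r$ but with $\prox$ in place of $\mathcal A$. Let $\Psi(c)=\min_x\{\Phi(x)+\frac\lambda2\norm{x-c}^2\}$ be the Moreau envelope. It is $\lambda$-smooth and strongly convex with parameter $\mu\lambda/(\mu+\lambda)\ge\mu/2$. Its minimizer is $y^+$, and $\prox(c)=c-\nabla\Psi(c)/\lambda$.

Lemma~\ref{lem:agd} therefore applies, with $\alpha=\mu/2$ and errors of norm at most $\gamma\Gamma/R$. The initial potential is at most $\lambda\Gamma^2$, so
\[
\sqrt{\mathcal V(\bar u_r,\bar v_r)}\le\sqrt\lambda\,\Gamma\big(e^{-\tau r/2}+\gamma\big)\qquad(0\le r\le R).
\]
Both $\bar u_r$ and $\bar v_r$ are within distance $2\sqrt{\mathcal V(\bar u_r,\bar v_r)/\mu}$ of $y^+$. As $\lambda/\mu\le\kappa$, we conclude that
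\begin{equation}\label{eq:ideal}
\norm{\bar c_r-y^+}\le4\sqrt\kappa\,\Gamma\quad(r<R),\qquad\norm{\bar u_R-y^+}\le4\sqrt\kappa\,\gamma\Gamma .
\end{equation}

\paragraph{Coupling.}
Fix $c$. The proximal objective is $\lambda$-strongly convex. By Lemma~\ref{lem:dyadic} with $\beta=3L$, each run multiplies the expected squared distance to $\prox(c)$ by at most $1344\,s(J+1)^24^{-J}\le1/4$. Also $\norm{c-\prox(c)}=\norm{\nabla\Psi(c)}/\lambda\le\norm{c-y^+}$. The $q$ families are independent, so
\begin{equation}\label{eq:solver}
\E\norm{\mathcal A(c)-\prox(c)}\le2^{-q}\norm{c-y^+}.
\end{equation}

Let $\mathcal E_r$ be the event $\mathcal R_r(\mathcal A(\bar c_r))\ne\mathcal R_r(\prox(\bar c_r))$. The point $\bar c_r$ is a function of $U_0,\dots,U_{r-1}$ alone. So $\bar c_r$, the batch families and $U_r$ are mutually independent. By \eqref{eq:round}, \eqref{eq:ideal} and \eqref{eq:solver},
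\[
\sum_{r<R}\Pr[\mathcal E_r]\le\frac{4dR^2\sqrt\kappa\,2^{-q}}\gamma\le\gamma^2 .
\]
Together with Lemma~\ref{lem:cost}, this shows that with probability at least $1-2\gamma^2$ there is no overload and no $\mathcal E_r$ occurs. In that case, induction on $r$ gives $(u_r,v_r)=(\bar u_r,\bar v_r)$ for all $r$. The final projection is onto a ball containing $y^+$, so $\norm{\hat y-y^+}\le4\sqrt\kappa\gamma\Gamma$. In every other case $\norm{\hat y-y^+}\le2\Gamma$. Hence $\E\norm{\hat y-y^+}^2\le(16\kappa+8)\gamma^2\Gamma^2\le24\kappa\gamma^2\Gamma^2$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:budget} and~\ref{cor:par}}

Let $s_*=(H^4\kappa/\Lambda^2)^{1/3}\ge1$. At $s=s_*$, both $H\sqrt{\kappa/s}$ and $\Lambda s/H$ equal $(\Lambda H\kappa)^{1/3}$.

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
Choose $\Pi=\tO(1)$ so that SAT-SGD forwards at most $\Pi s$ samples for every admissible $s$. If $S\ge\Pi$, apply Theorem~\ref{thm:main} with $s=\min\{S/\Pi,H^2,\kappa,s_*\}$. The condition $\epsilon\le\epsilon_0$ gives $\kappa^{3/2}\le\sigma^2D^2/\epsilon^2$, and \eqref{eq:tradeoff} follows.

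If $S<\Pi$, forward nothing and run accelerated minibatch SGD over the tree. After $k$ iterations with $b$ samples per machine in each, its error is $\bigO(LD^2/k^2+\sigma D/\sqrt{Mbk})$ \citep{lan}. An iteration takes $b+\bigO(H)$ rounds. The total is $\bigO(\sigma^2D^2/(M\epsilon^2)+H\sqrt\kappa)$, which is within \eqref{eq:tradeoff}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:par}]
Take $\epsilon=10\sigma D/\sqrt N$ and $s=\min\{H^2,\kappa,s_*\}$. By Theorem~\ref{thm:main}, the number of rounds is at most
\[
0.48\frac NM+\tO\Big(\frac{N^{3/4}}M+N^{1/4}+H+(\Lambda H)^{1/3}N^{1/6}\Big).
\]
This is at most $N/M$ under the stated condition.

It remains to check Table~\ref{tab:par}, where we omit logarithms. On any graph $\Lambda\le H\le M$, so $M\le\sqrt N$ suffices. Lemma~\ref{lem:trees} also gives $\Lambda\le H\lesssim\rho^{-1/2}$. For $\rho\ge1/N$, this yields the bound $\min\{N^{3/4},\rho^{1/3}N^{5/6}\}$. For $\rho<1/N$, that quantity is below $\sqrt N$. On the $k$-dimensional torus with fixed $k\ge2$, we have $\Lambda=\bigO(1)$ and $H=\bigO(M^{1/k})$. The third term of the minimum is then a weighted geometric mean of the first two, and the bound is $\min\{N^{3/4},N^{k/(k+1)}\}$.
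\end{proof}

\section{Network Analysis}\label{app:net}

\subsection{Proof of Lemma~\ref{lem:cost}}

\begin{proof}
The choice of $J$ gives $\sqrt s\le K=\bigO(\sqrt s\log(2s))$. Since $\sqrt s\le H\le M$, we have $2^\nu\le h_\nu\le2^{\nu+1}H/\sqrt s$. Batches occur only at levels $\nu<J$. A family has at most $K/2^\nu$ batches of level $\nu$, so the $q$ families have at most $n_\nu\coloneqq qK2^\nu$ entries of that level. In total, at most $qK^2=\tO(s)$ samples are forwarded.

\paragraph{Overload.}
Let $\iota=\log_2(2qKM/\gamma^2)$. \emph{Overload} is the event that, for some level $\nu$, one of the following happens:
\begin{enumerate}
\item some machine owns more than $6\cdot4^\nu/M+\iota$ entries of a single batch of level $\nu$;
\item the subtree of some machine at depth $h_\nu$ owns more than $F_\nu\coloneqq6n_\nu\Lambda/h_\nu+\iota$ entries of level $\nu$.
\end{enumerate}
This event depends only on the shared seed, so every machine can check it. The owners of the entries are independent and uniform on $[M]$. A subtree rooted at depth $h_\nu$ contains at most a $\Lambda/h_\nu$ fraction of the machines. By the Chernoff bound, a binomial variable $B$ satisfies $\Pr[B\ge t]\le2^{-t}$ for $t\ge6\E B$. A union bound over at most $2qKM$ events shows that overload has probability at most $\gamma^2$. Assume from now on that it does not occur.

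\paragraph{Forwarding.}
We treat the levels one after another. Samples of level $\nu$ move upward inside the disjoint subtrees rooted at depth $h_\nu$. In each subtree, number the moving entries $j=1,2,\dots$; there are at most $F_\nu$ of them. Entry $j$ moves from depth $h$ to depth $h-1$, if its route requires this, in round $H-h+j-1$. Its moves occur in consecutive rounds, and no machine sends two entries in the same round. The level finishes within $H+F_\nu$ rounds. Since $F_\nu\le6qK\sqrt s\,\Lambda/H+\iota$, all levels together take $\tO(H+\Lambda s/H)$ rounds.

\paragraph{Evaluating $\mathcal A$.}
Consider a batch of level $\nu$. All its entries are now held at depth less than $2h_\nu$. Any one machine has received at most $\lceil4^\nu/h_\nu\rceil\le h_\nu$ of them, because the target depths cycle. It owns at most $6\cdot4^\nu/M+\iota\le6h_\nu K/\sqrt s+\iota=\tO(h_\nu)$ more.

The hub broadcasts $x_k$ and $x_{p(k)}$ down to that depth. Each machine sums $\nabla\ell(x_k,z)-\nabla\ell(x_{p(k)},z)$ over its entries, and these sums are added on the way back up. The linear terms of $\phi_j$ cancel in the difference, and the hub adds the quadratic terms itself. The step takes $\tO(h_\nu)$ rounds. All batches of level $\nu$ in a run therefore take $\tO(Kh_\nu/2^\nu)=\tO(H)$ rounds.

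Each of the $J+1$ exact gradients in a run is computed from the local parts of the pool in $\bigO(H+m)$ rounds. Since $J$ and $q$ are $\tO(1)$, an evaluation of $\mathcal A$ takes $\tO(H+m)$ rounds.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trees}}

\begin{proof}
A breadth-first tree proves the first claim. The second is the classical argument of \citet{chung}. Let $P$ be the gossip matrix. A rescaled Chebyshev polynomial $Q$ of degree $\bigO(\log(2M)/\sqrt\rho)$ satisfies $Q(1)=1$ and $|Q|<1/M$ on the other eigenvalues of $P$. Then every entry of $Q(P)$ is positive, so $\Delta\le\deg Q$.

For the torus, we first build a tree on the quadrant $\{0,1,\dots\}^2$. Call $(x,t-x)$ position $x$ of diagonal $t$, and write $t+1=2^e+i$ with $0\le i<2^e$. The children of position $x$ on the next diagonal are
\[
\{x\}\ \text{ if }x<2i,\qquad\{x,x+1\}\ \text{ if }x=2i,\qquad\{x+1\}\ \text{ if }x>2i .
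\]
Every point other than the origin has exactly one parent, which is a grid neighbor. Its depth is the index of its diagonal.

Follow position $j$ of diagonal $2^e-1$. It shifts $j$ times, splits at position $2j$, and does not split again before reaching diagonal $2^{e+1}-1$. So each line of descent splits once per dyadic block of diagonals. A point on diagonal $t$ therefore has at most $4(t'+1)/(t+1)$ descendants on diagonal $t'\ge t$.

The square $\{0,\dots,n-1\}^2$ is closed under taking parents, so the tree restricts to it. There, the subtree of a point on diagonal $t$ has size at most
\[
\sum_{t'=0}^{2n-2}\frac{4(t'+1)}{t+1}\le\frac{8n^2}{t+1}.
\]
Hence $\Lambda\le8$ and $H\le2n$.

For $k>2$, use this tree on the plane of the first two coordinates. The parent of any other point is obtained by decreasing its last nonzero coordinate by one. Then $H\le kn$. Points of the plane keep their ratios $M_u/M$, and all other points have $M_u/M\le n^{-2}$. So $\Lambda\le\max\{8,k\}$.
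\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
We prove each term separately. Every instance has dimension at most $\kappa$ and is padded with unused coordinates.

\paragraph{Distance.}
Give the machines of $V_0$ the loss $\frac L2(x-D)^2$ on $\R$, and give all others the zero loss. If $T<r$, the machines of $V_1$ know no coordinate and output $0$. Their error is $\pi LD^2/2>\epsilon$. Hence $T\ge r\ge1$.

\paragraph{Statistics.}
Let $\alpha=16\epsilon/D^2\le L$ and $\ell(x,z)=\frac\alpha2x^2-zx$. All machines draw $z\sim\mathcal N(\pm\alpha D,\sigma^2)$, with a common unknown sign. An output of the wrong sign has error at least $8\epsilon$, so the algorithm identifies the sign with probability at least $7/8$. The two laws of the $MT$ samples have Kullback--Leibler divergence $2MT\alpha^2D^2/\sigma^2$. Pinsker's inequality gives $MT=\Omega(\sigma^2D^2/\epsilon^2)$.

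\paragraph{A chain.}
Fix an integer $k\ge2$ and a number $a>0$. Let $\psi(t)=Lt^2/4$ for $|t|\le a/k$, continued linearly beyond this interval with a continuous derivative. For $x\in\R^{2k-1}$, set $x_0=a$ and $x_{2k}=0$. \emph{Link} $i$ is the function $\psi(x_i-x_{i+1})$, for $0\le i<2k$.

Let $F^0$ and $F^1$ be the sums of the even and the odd links. Links of equal parity involve disjoint coordinates. So each of $F^0,F^1$ is convex and $L$-smooth, and its squared gradient norm is at most $L^2a^2/(2k)$.

By Jensen's inequality, $F=F^0+F^1$ is minimized by equal increments. Its minimum is $La^2/(8k)$, attained at a point of squared norm at most $2ka^2$. If $x_k=0$, the first $k$ links alone contribute at least $k\psi(a/k)=La^2/(4k)$. Thus
\begin{equation}\label{eq:blocked}
x_k=0\quad\Longrightarrow\quad F(x)-\min F\ge\frac{La^2}{8k}.
\end{equation}

\paragraph{Depth.}
Suppose $T+1<\sqrt{\kappa/32}$. Take $k=T+1$ and $a^2=D^2/(2k)$, and give every machine the loss $F/2$. The largest coordinate known anywhere increases by at most one per round, so every output has $x_k=0$. By \eqref{eq:blocked}, the error is at least $LD^2/(32k^2)>\epsilon$. Hence $T=\Omega(\sqrt\kappa)$.

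\paragraph{Sharing.}
We may assume that $S$ is an integer. Let $s=\min\{1+S,\chi T\}\ge1$. Say that a sample \emph{escapes} if it is drawn in $V_b$, for some $b\in\{0,1\}$, and is later sent out of $V_b$. An edge carries one message per round in each direction, so at most $s$ samples escape. Let $w=\sqrt{\pi\kappa/(128s)}$. We claim that
\begin{equation}\label{eq:claim}
T\ge rw/3 .
\end{equation}
Using $s\le1+S$ and $s\le\chi T$ in \eqref{eq:claim} gives the last two terms of the theorem.

If $w<2$, the claim follows from $T\ge r$. Otherwise, let $k=\lfloor w\rfloor$, so that $k\ge2w/3$ and $k-1\ge w/3$. Take $2s$ chains on disjoint blocks $x^1,\dots,x^{2s}$ of coordinates, with $a^2=D^2/(4sk)$. A sample drawn in $V_b$ is a pair $(b,j)$ with $j$ uniform on $[2s]$, and its loss is $F^b(x^j)$. All other machines have the zero loss. Then
\[
f(x)=\frac\pi{2s}\sum_{j=1}^{2s}F(x^j)
\]
has a minimizer of norm at most $D$. The dimension is at most $4sk\le\kappa$. The variance is at most $L^2D^2/(8sk^2)\le36L\epsilon/\pi\le\sigma^2$.

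Fix any execution. For at least $s$ of the chains, no sample escapes. For such a chain, link $i$ is evaluated only inside $V_{i\bmod2}$. Let $t_i$ be the first round in which a computed gradient is nonzero on a coordinate $i'\ge i$ of this chain. We show that $t_{i+1}\ge t_i+r$ for $1\le i<k$.

Up to and including round $t_{i+1}$, all queries vanish beyond coordinate $i$ of the chain. The gradient that defines $t_{i+1}$ must therefore come from link $i$, at a machine of $V_{i\bmod2}$ that knows coordinate $i$. This knowledge traces back to a gradient computed in a round of $[t_i,t_{i+1})$. In those rounds link $i$ contributes nothing, since it would also reveal coordinate $i+1$. So that gradient came from link $i-1$, which is evaluated only in the other set. The knowledge had to cross distance $r$, which proves $t_{i+1}\ge t_i+r$.

Hence $t_k>(k-1)r$. If $T\le(k-1)r$, then every output has $x_k^j=0$ on at least $s$ chains. By \eqref{eq:blocked}, its error is at least
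\[
\frac\pi2\cdot\frac{La^2}{8k}=\frac{\pi LD^2}{64sk^2}\ge2\epsilon
\]
in every execution, which is a contradiction. So $T>(k-1)r\ge rw/3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Let $n\ge4$ be the side length. Take $V_0$ and $V_1$ to be opposite slabs of width $\lfloor n/4\rfloor$. Then $\pi\ge1/7$ and $r\ge n/4=\Omega(H)$. Since $\epsilon_0\le LD^2$ and $\epsilon_0\le\sigma^2/L$, the hypotheses of Theorem~\ref{thm:lower} hold. The theorem matches the first four terms of \eqref{eq:tradeoff}. On the ring, $\chi=4$ and $\Lambda\le H$, so it also matches the fifth. In dimension at least two, $\Lambda=\bigO(1)$, and the fifth term is $\bigO((H\kappa)^{1/3})=\bigO(H+\sqrt\kappa)$.
\end{proof}

\section{Technical Lemmas}

\begin{lemma}\label{lem:coco}
Let $\phi$ be convex and $\beta$-smooth. Then, for all $x,x'$,
\[
\norm{\nabla\phi(x)-\nabla\phi(x')}^2\le2\beta\big(\phi(x)-\phi(x')-\ip{\nabla\phi(x')}{x-x'}\big).
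\]
If $\phi$ attains its minimum $\phi^*$, then $\norm{\nabla\phi(x)}^2\le2\beta(\phi(x)-\phi^*)$, and $\sqrt{\phi-\phi^*}$ is $\sqrt{\beta/2}$-Lipschitz.
\end{lemma}
\begin{proof}
The first inequality is in Theorem~2.1.5 of \citet{nesterov}. The second is the case in which $x'$ is a minimizer. Together with smoothness, it gives $\phi(x+e)-\phi^*\le\big(\sqrt{\phi(x)-\phi^*}+\sqrt{\beta/2}\,\norm e\big)^2$.
\end{proof}

The last lemma is the standard potential argument for Nesterov's method, with an additive error.

\begin{lemma}\label{lem:agd}
Let $\Psi$ be $\lambda$-smooth and $\alpha$-strongly convex, with minimizer $x^\circ$. Put $\tau=\sqrt{\alpha/\lambda}$ and
\[
\mathcal V(u,v)=\Psi(u)-\Psi(x^\circ)+\frac\alpha2\norm{v-x^\circ}^2 .
\]
Given $u,v,e\in\R^d$, let $c=(u+\tau v)/(1+\tau)$, $u'=c-\nabla\Psi(c)/\lambda+e$ and $v'=u+(u'-u)/\tau$. Then
\[
\sqrt{\mathcal V(u',v')}\le\sqrt{(1-\tau)\mathcal V(u,v)}+\sqrt\lambda\,\norm e .
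\]
\end{lemma}
\begin{proof}
Translate so that $x^\circ=0$ and $\Psi(0)=0$. First let $e=0$. Write $g=\nabla\Psi(c)$ and $\tilde v=(1-\tau)v+\tau c$. From $c-u=\tau(v-c)$ we get $v'=\tilde v-\frac\tau\alpha g$ and $(1-\tau)(c-u)+\tau c=\tau\tilde v$. Smoothness, convexity between $c$ and $u$, and strong convexity between $c$ and $0$ give
\[
\Psi(u')\le\Psi(c)-\frac{\norm g^2}{2\lambda}\le(1-\tau)\Psi(u)+\tau\ip g{\tilde v}-\frac{\tau\alpha}2\norm c^2-\frac{\norm g^2}{2\lambda}.
\]
By convexity of the squared norm,
\[
\frac\alpha2\norm{v'}^2\le\frac{(1-\tau)\alpha}2\norm v^2+\frac{\tau\alpha}2\norm c^2-\tau\ip g{\tilde v}+\frac{\norm g^2}{2\lambda}.
\]
Adding the two bounds gives $\mathcal V(u',v')\le(1-\tau)\mathcal V(u,v)$.

An error $e$ shifts $u'$ by $e$ and $v'$ by $e/\tau$. By Lemma~\ref{lem:coco}, each entry of the pair $\big(\sqrt{\Psi(u')},\sqrt{\alpha/2}\,\norm{v'}\big)$ changes by at most $\sqrt{\lambda/2}\,\norm e$. The Euclidean norm of this pair is $\sqrt{\mathcal V(u',v')}$, which therefore changes by at most $\sqrt\lambda\,\norm e$.
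\end{proof}

\end{document}
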